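# Inverse Reinforcement Learning without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Swamy, Choudhury, Bagnell and Wu (2023) showed that resetting the learner to expert states makes inverse reinforcement learning (IRL) possible with polynomially many interactions. The price is that a one-step error $\epsilon$ becomes a performance gap $\epsilon T^2$ over horizon $T$. We show that, for an expert in a finite policy class, no interaction is needed, and the gap can be reduced to $O(\epsilon T+\epsilon^2T^2)$, where $\epsilon$ is the one-step statistical error. The best earlier bound under these assumptions is $\epsilon T^{3/2}$, for log-loss behavioral cloning. Our leading term depends only on the reward class and matches that of IRL with known dynamics, although we use neither a model class nor a value function class. For time-varying policies the rate is minimax optimal among offline learners. No learner that ignores the reward class attains it, and polynomially many resets improve it by at most a logarithmic factor.

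## 1. Introduction

IRL imitates an expert by matching its value under every reward in a class $\mathcal F$. With known dynamics, $n$ demonstrations give a gap of order $T\sqrt{\log|\mathcal F|/n}$ (Syed and Schapire, 2007). This bound is linear in the horizon and does not depend on the policy class. With unknown dynamics, the reinforcement learning subroutine may need exponentially many interactions.

Swamy et al. (2023) avoid this cost by resetting the learner to expert states. They assume that the expert's decision rule at each step lies in a class $\Pi_0$. Their algorithms `MMDP` and `NRMM` use polynomially many interactions and have gap at most $\bar\epsilon T^2$, where $\bar\epsilon$ is an average one-step error. With $n$ demonstrations, uniform convergence controls this error at the scale

$$\epsilon=\sqrt{\log(|\Pi_0||\mathcal F|/\delta)/n}. \tag{1}$$

They leave open how to dispense with resets, and whether efficiency can be combined with the linear horizon dependence of traditional IRL.

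We address both questions for realizable experts and finite classes. Rollouts are normally used to estimate a critic. Our starting point is that ***the critic only has to be accurate along differences between policies in the class, and the demonstrations alone suffice to train such a critic.*** We make three contributions.

**1. We give an offline algorithm with gap $O(\epsilon T+\epsilon^2T^2)$.** We call it `MMDF` (Moment Matching by Defensive Forecasting). Its gap is $O(\epsilon T)$ whenever $\epsilon T\le1$, which is the range in which $\epsilon T^2$ is informative. It runs in time polynomial in $n$, $T$, $|\Pi_0|$, $|\mathcal F|$ and the number of actions.

**2. We separate it from every form of behavioral cloning.** A learner that does not use $\mathcal F$ can be forced to have gap $\Omega(\min\{T,\epsilon T^{3/2}\})$, even if it knows the dynamics.

**3. We prove that the rate is optimal.** It is the offline minimax rate for time-varying policies. In the worst case, $m$ interactions with arbitrary resets gain at most a factor $O(\log(m+2))$, unless $m$ is exponential in $T$.

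| Method | Access to the environment | Gap |
|---|---|---|
| Traditional IRL | known dynamics | $T\sqrt{\log\lvert\mathcal F\rvert/n}$ |
| `MMDP` (Swamy et al., 2023) | rollouts with resets | $T^2\sqrt{\log(\lvert\Pi_0\rvert\lvert\mathcal F\rvert)/n}$ |
| Log-loss cloning (Foster et al., 2024) | none | $T^{3/2}\sqrt{\log\lvert\Pi_0\rvert/n}$ |
| **`MMDF`** (Theorem 3.3) | **none** | $T\sqrt{\log\lvert\mathcal F\rvert/n}+T^2\log\lvert\Pi_0\rvert/n$ |

*Table 1. Worst-case rates for time-varying stochastic experts when $\log|\mathcal F|\le T\log|\Pi_0|\le n$. Constants and confidence terms are omitted.*

## 2. Related Work

The algorithms of Swamy et al. (2023) build on policy search with a reset distribution (Kakade and Langford, 2002; Bagnell et al., 2003). Ren et al. (2024) remove the resets but keep the rollouts, and rely on value function or model classes. Espinosa-Dice et al. (2025) analyze resets under misspecification, which we do not treat.

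The closest guarantee to ours is that of Foster, Block and Misra (2024). For a class $\Pi$ of complete policies, they show that log-loss behavioral cloning has gap of order

$$\sigma_r\sqrt{\log(|\Pi|/\delta)/n}+T\log(n)\log(|\Pi|/\delta)/n,$$

where $\sigma_r^2$ is the expert's total advantage variance under the true reward. We replace $\Pi$ by $\mathcal F$ in the leading term, with the variance maximized over $\mathcal F$. Our output also keeps the Hellinger guarantee from which their bound follows. Sharp rates are known in tabular problems (Rajaraman et al., 2020), and faster rates are possible with unlimited simulation (Swamy et al., 2022).

Other methods avoid dependence on the policy class through assumptions on the environment. Joshi et al. (2025) treat contextual bandits with a reward class. Moulin, Neu and Viano (2025) assume a class containing the action-value functions of the learner's policies. Viano et al. (2026) show that reward realizability alone is insufficient. They also show that offline learners must pay for the state space or the policy class even when the expert's value function is realizable. Our theorem confines the cost of the policy class to a $1/n$ term.

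Several of our tools are borrowed. The statistic we minimize is the off-$Q$ moment of Swamy et al. (2021). Training a predictor to pass tests is the idea of defensive forecasting (Vovk et al., 2005) and multiaccuracy (Hébert-Johnson et al., 2018; Gupta et al., 2022). We weight tests by the Prod rule (Cesa-Bianchi et al., 2007) and use a be-the-leader argument (Kalai and Vempala, 2005) within each trajectory. A one-step precedent is the work of Wang and Shah (2024), who estimate a treatment effect at the root-$n$ rate with a sparse logistic propensity score and an unrestricted outcome regression.

## 3. Moment Matching without Rollouts

### 3.1 Inverse RL from Demonstrations Alone

We work in an MDP with countable states, finite action set $\mathcal A$, horizon $T$ and unknown dynamics. Rewards $f\in\mathcal F$ take values in $[-1,1]$. Write $P^\pi$ for the trajectory law of $\pi$, and $J(\pi,f)=\mathbb E_{P^\pi}\sum_{t=1}^Tf(s_t,a_t)$. We observe $n$ independent trajectories $(s^i_t,a^i_t)_{t\le T}$ of a possibly stochastic expert $\pi_E$. The goal is to minimize

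$$\mathrm{Gap}(\pi)=\max_{f\in\mathcal F}|J(\pi_E,f)-J(\pi,f)|.$$

This bounds the loss under the true reward $r$ whenever $r\in\mathcal F$.

To treat time-varying and stationary policies together, split $[T]$ into $B$ consecutive *blocks* of length at most $\tau$. Let $\Pi=\Pi_1\times\dots\times\Pi_B$, where a member of $\Pi_b$ specifies the policy on block $b$ and $|\Pi_b|\ge2$. There are two main cases.

- **Time-varying**, as in `MMDP`: $B=T$, $\tau=1$ and $\Pi=\Pi_0^T$.
- **Stationary**, as in `NRMM`: $B=1$ and $\Pi=\Pi_0$. Taking $B=1$ also covers any finite class with shared parameters.

We assume only that $\Pi$ and $\mathcal F$ are finite and that $\pi_E\in\Pi$.

Let $Q^{\pi_E}_{f,t}$ be the expert's action-value function. Following Foster et al. (2024), define

$$\sigma_f^2=\mathbb E_{P^{\pi_E}}\sum_{t=1}^T\operatorname{Var}_{a\sim\pi_E(s_t)}Q^{\pi_E}_{f,t}(s_t,a),\qquad \sigma=\max_{f\in\mathcal F}\sigma_f.$$

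The quantity $\sigma_f^2$ is at most the variance of the expert's return, so $\sigma\le T$. The algorithm does not need to know it. For $\delta\in(0,1)$, put

$$d=\log\frac{100|\mathcal F|}{\delta},\qquad \Lambda=\log\frac{100|\Pi||\mathcal F|}{\delta},\qquad \Lambda_0=\log\frac{4|\Pi|}{\delta},$$

and set $\kappa=\min\{\tau,1+\log n\}$ and $K=10^5\kappa$. The letters $c,C$ denote positive absolute constants. We compare distributions by

$$h(P,P')=\sum_x\frac{(P(x)-P'(x))^2}{P(x)+P'(x)},$$

with $0/0=0$. This lies between $\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ and twice that sum.

### 3.2 Step 1: Forecasting the Return

Fix $f$, and let $R^i=\frac1T\sum_tf(s^i_t,a^i_t)\in[-1,1]$. We read the demonstrations in order. After seeing $s^i_t$, and before seeing $a^i_t$, the critic announces a vector $q^i_t\in[-1,1]^{\mathcal A}$. Its forecast of $R^i$ is $y^i_t=q^i_t(a^i_t)$. We write $q^i_t(\pi)=\sum_a\pi(a|s^i_t)q^i_t(a)$.

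The critic faces two kinds of *test* in block $b$. Given the current state $s$ and vector $q$, each test defines a function $u:\mathcal A\to[-1,1]$:

$$\begin{aligned}
\text{pair test }(\pi,\pi')\in\Pi_b^2:&\qquad u(a)=\frac{\pi(a|s)-\pi'(a|s)}{\pi(a|s)+\pi'(a|s)},\\
\text{variance test }\pi\in\Pi_b:&\qquad u(a)=\tfrac12\big(q(\pi)-q(a)\big).
\end{aligned}$$

Let $u^i_t$ be a test's value at the demonstrated action. The critic tries to keep $\sum_{i,t}u^i_t(R^i-y^i_t)$ small for every test. Pair tests will control the bias of our estimates, and variance tests their noise.

To keep updates bounded, we track for each test the quantity

$$Z_t=\Big|\sum_{t'\le t}u_{t'}\Big|+\Big|\sum_{t'\le t}u_{t'}y_{t'}\Big|+\Big(\sum_{t'\le t}u_{t'}^2\Big)^{1/2},$$

where the sums run over the current block of the current demonstration.

**Algorithm 1: Critic for reward $f$.** Give every test weight 1. For $i=1,\dots,n$:

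1. For each block in order, normalize its test weights to a distribution $p$. Make all its tests active, and set $y=0$ and $\gamma=1/n$. For each step $t$ of the block:
   - Read $s^i_t$. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, let $q^i_t$ solve
   $$q(a)=\operatorname{clip}\big(y+\bar u(a)/\gamma\big)\ \text{ for all }a,\qquad \bar u=\sum_{u\text{ active}}p(u)\,u. \tag{2}$$
   - Read $a^i_t$. Set $\gamma\leftarrow\gamma\big(1+(y^i_t-y)^2/4\big)$, and then $y\leftarrow y^i_t$.
   - Deactivate every test with $Z_t>K$ for the rest of the block.
2. For each test, let $G^i$ be the sum of $u^i_t(R^i-y^i_t)$ over the steps at whose start it was active. Multiply its weight by $1+G^i/(4K)$.

Equation (2) is a fixed-point equation because the variance tests depend on $q$.

**Lemma 3.1 (Critic Guarantee).** *Equation (2) has a unique solution. Algorithm 1 uses $O\big(nT|\mathcal A|(\max_b|\Pi_b|^2+\log|\mathcal A|)\big)$ arithmetic operations and function evaluations. The following hold on every dataset.*

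*(a) Within each block of each demonstration, with $y$ started at $0$, we have $\sum_t(y_t-y_{t-1})^2\le K/1000$.*

*(b) Every test of block $b$ satisfies $\sum_iG^i\le\frac1{4K}\sum_i(G^i)^2+13K\log|\Pi_b|$.* [Proof: A.2]

### 3.3 Step 2: Matching the Forecast Moments

Using the critic for $f$, define

$$\hat g_f(\pi)=\frac Tn\sum_{i,t}\big(q^i_t(a^i_t)-q^i_t(\pi)\big).$$

Let $\mathcal L(\pi)=-\sum_{i,t}\log\pi(a^i_t|s^i_t)$ be the cloning loss, and let $\ell(\pi)=\mathcal L(\pi)-\min_{\pi'\in\Pi}\mathcal L(\pi')$. The next theorem says that $\hat g_f$ can replace rollouts for every policy that fits the demonstrations well.

**Theorem 3.2 (Evaluation without Rollouts).** *With probability at least $1-\delta$, we have $\ell(\pi_E)\le2\Lambda_0$ and, for all $\pi\in\Pi$ and $f\in\mathcal F$,*

$$\big|J(\pi_E,f)-J(\pi,f)-\hat g_f(\pi)\big|\le12\sigma_f\sqrt{\frac dn}+CT\,\frac{\ell(\pi)+\kappa\Lambda}{n}, \tag{3}$$

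$$h(P^{\pi_E},P^\pi)\le\frac{2\ell(\pi)+4\Lambda_0}{n}. \tag{4}$$

[Proof: A.4]

Informally, a policy with small $\ell(\pi)$ differs from the expert by about $\sqrt{\log|\Pi|/n}$. The pair tests make the critic's error in that direction about equally small. The bias is the product of these two quantities. The critic need not be close to the true value function.

**Algorithm 2: `MMDF`.** Run Algorithm 1 for each $f\in\mathcal F$. Over product distributions $\rho=\rho_1\times\dots\times\rho_B$ on $\Pi$, solve

$$\min_\rho\ \max_{f\in\mathcal F}\big|\mathbb E_{\pi\sim\rho}\,\hat g_f(\pi)\big|\quad\text{subject to}\quad \mathbb E_{\pi\sim\rho}\,\ell(\pi)\le2\Lambda_0. \tag{5}$$

Return the policy $\hat\pi$ that draws $\pi\sim\rho$ at the start of each episode.

Both $\hat g_f$ and $\ell$ are additive over blocks. After discarding rules of zero likelihood, (5) is therefore a linear program in $1+\sum_b|\Pi_b|$ variables. The maximum likelihood policy is always feasible.

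In the time-varying case, $\hat\pi$ is equivalent to a Markov policy whose rules lie in the convex hull of $\Pi_0$. When $B=1$, we may restrict (5) to point masses and return a member of $\Pi$, with the same guarantee.

**Theorem 3.3 (`MMDF` Upper Bound).** *`MMDF` uses no interaction with the environment. With probability at least $1-\delta$,*

$$\mathrm{Gap}(\hat\pi)\le24\,\sigma\sqrt{\frac{\log(100|\mathcal F|/\delta)}{n}}+C\kappa T\,\frac{\log(|\Pi||\mathcal F|/\delta)}{n}.$$

*On the same event, $h(P^{\pi_E},P^{\hat\pi})\le8\Lambda_0/n$, and hence also $\mathrm{Gap}(\hat\pi)\le4T\sqrt{\Lambda_0/n}$.* [Proof: A.5]

In the time-varying case, $\kappa=1$ and $\log|\Pi|=T\log|\Pi_0|$. With $\epsilon$ as in (1), this gives

$$\mathrm{Gap}(\hat\pi)=O(\epsilon T+\epsilon^2T^2).$$

In the stationary case, $\kappa\le1+\log n$, so both terms are at most linear in $T$.

The $\Omega(\bar\epsilon T^2)$ lower bounds of Swamy et al. (2023) exhibit a bad policy with training error $\bar\epsilon$. They do not say that a learner's statistical errors must accumulate in this way, so they are consistent with Theorem 3.3.

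**Comparison with cloning.** The improvement over behavioral cloning cannot be recovered by a better analysis or a different cloning loss. Call a learner *reward-oblivious* if it uses neither $r$ nor $\mathcal F$.

**Theorem 3.4 (Reward-Oblivious Lower Bound).** *Let $T\ge2$ and let $k\ge10\log(400nT)$ be an integer. There are an MDP with two actions and a class $\Pi_0$ of size $2^k$ with the following property. For every reward-oblivious learner, even one that knows the dynamics, there are $\pi_E\in\Pi_0^T$ and a reward $r$ such that, with probability at least $1/2$,*

$$J(\pi_E,r)-J(\hat\pi,r)\ge cT\min\{1,\sqrt{Tk/n}\}.$$

[Proof: A.7]

In this range of $k$, reaching gap $\alpha T$ for small $\alpha$ takes cloning $\Omega(Tk/\alpha^2)$ demonstrations. At constant confidence, `MMDF` needs $O(\log(2|\mathcal F|)/\alpha^2+Tk/\alpha)$.

## 4. How Much Can Interaction Add?

Now allow the learner $m$ transition queries at state-action pairs of its choice. This includes resets to any demonstrated state. All information about the expert still comes from the $n$ demonstrations.

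**Theorem 4.1 (Lower Bound with Resets).** *Let $n,k,j\ge1$ and $m\ge0$ be integers, and let $T\ge2\lceil\log_2(2m+2)\rceil$. For every such learner there is an instance with two actions, $\pi_E\in\Pi_0^T$, $|\Pi_0|\le2^k$ and $|\mathcal F|\le2^{j+1}$ on which, with probability at least $1/8$,*

$$\mathrm{Gap}(\hat\pi)\ge cT\min\left\{1,\ \sqrt{\frac{\min\{j,Tk\}}{n}}+\frac{Tk}{n\log_2(2m+2)}\right\}.$$

*The class $\mathcal F$ can be taken closed under negation.* [Proof: A.8]

Take $m=0$, and use the first gap bound of Theorem 3.3 when $j\le Tk$ and the second otherwise. This determines the offline rate.

**Corollary 4.2 (Minimax Rate).** *For $T\ge2$ and classes of these sizes, the smallest gap that an offline learner can guarantee with probability $9/10$ is*

$$\Theta\left(T\min\left\{1,\ \sqrt{\frac{\min\{j,Tk\}}{n}}+\frac{Tk}{n}\right\}\right).$$

Thus the linear term of traditional IRL is attainable with no exploration. The remaining quadratic term is of second order in $\epsilon$, and polynomial interaction can reduce it only logarithmically in the worst case.

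## 5. Discussion

For a realizable expert, demonstrations can replace both the resets and the rollouts of efficient IRL. The gain over cloning concerns stochastic experts. For deterministic experts, cloning over a deterministic class already attains the $1/n$ term.

Our result has several limits. It requires $\pi_E\in\Pi$, and it enumerates the classes $\Pi_b$ and $\mathcal F$. The reductions of Swamy et al. (2023) remain meaningful with approximate optimization oracles, and we do not give an oracle-efficient version of `MMDF`. We do not know whether the $\log n$ factor for long blocks is necessary. Finally, our constants are large and we report no experiments.

## References

- Bagnell, Kakade, Ng and Schneider (2003). Policy search by dynamic programming. NeurIPS.
- Cesa-Bianchi, Mansour and Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
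- Espinosa-Dice, Choudhury, Sun and Swamy (2025). Efficient imitation under misspecification. arXiv:2503.13162.
- Foster, Block and Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Garsia (1973). *Martingale Inequalities*. Benjamin.
- Gupta, Jung, Noarov, Pai and Roth (2022). Online multivalid learning: means, moments, and prediction intervals. ITCS.
- Hébert-Johnson, Kim, Reingold and Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. ICML.
- Joshi, Li, Bhandari, Kasiviswanathan, Ma and Srebro (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Kalai and Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- Moulin, Neu and Viano (2025). Inverse Q-learning done right: offline imitation learning in $Q^\pi$-realizable MDPs. arXiv:2505.19946.
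- Rajaraman, Yang, Jiao and Ramchandran (2020). Toward the fundamental limits of imitation learning. NeurIPS.
- Ren, Swamy, Wu, Bagnell and Choudhury (2024). Hybrid inverse reinforcement learning. ICML.
- Swamy, Choudhury, Bagnell and Wu (2021). Of moments and matching: a game-theoretic framework for closing the imitation gap. ICML.
- Swamy, Rajaraman, Peng, Choudhury, Bagnell, Wu, Jiao and Ramchandran (2022). Minimax optimal online imitation learning via replay estimation. NeurIPS.
- Swamy, Choudhury, Bagnell and Wu (2023). Inverse reinforcement learning without reinforcement learning. arXiv:2303.14623.
- Syed and Schapire (2007). A game-theoretic approach to apprenticeship learning. NeurIPS.
- Viano, Moulin, Huang, Cevher, Amortila and Foster (2026). When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
- Vovk, Takemura and Shafer (2005). Defensive forecasting. AISTATS.
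- Wang and Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics*.
- Zhang (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*.

## Appendix A. Proofs

### A.1 Concentration Lemmas

Order the $nT$ steps as Algorithm 1 reads them. We often suppress the demonstration index. Let $\mathbb E_t$ condition on all earlier data and on the current state, but not on the current action. For an adapted sequence $x$ with $|x_t|\le1$, put

$$D(x)=\sum_{i,t}|\mathbb E_tx_t|,\qquad V(x)=\sum_{i,t}\mathbb E_tx_t^2.$$

We say that a statement has *cost* $N$ if it fails with probability at most $Ne^{-\Lambda}$.

Fix $\theta\in(0,1]$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb E_te^{\theta x_t}\le\exp(\theta\mathbb E_tx_t+\theta^2\mathbb E_tx_t^2)$. Markov's inequality gives the standard Freedman-type bound, at cost 1:

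$$\sum_{i,t}x_t\le\sum_{i,t}\mathbb E_tx_t+\theta V(x)+\Lambda/\theta. \tag{6}$$

Applying it to $x_t^2$ with $\theta=1$ gives, at cost 1,

$$\sum_{i,t}x_t^2\le2V(x)+\Lambda. \tag{7}$$

For $\lambda\ge1$, let $\phi_\lambda(z)=\min\{z^2/\lambda,|z|\}$. The function $\sqrt{\phi_\lambda}$ is increasing and concave on $[0,\infty)$ and vanishes at 0, so it is subadditive. Therefore

$$\phi_\lambda(z_1+z_2+z_3)\le3\big(\phi_\lambda(z_1)+\phi_\lambda(z_2)+\phi_\lambda(z_3)\big). \tag{8}$$

**Lemma A.1.** *Partition the $nT$ steps into fixed intervals $I$. At cost 2,*

$$\sum_I\phi_\lambda\Big(\sum_{t\in I}x_t\Big)\le2D(x)+\frac4\lambda V(x)+3\lambda\Lambda.$$

*Proof.* Let $\Phi(z)$ equal $z^2/(2\lambda)$ for $|z|\le\lambda$ and $|z|-\lambda/2$ otherwise. Then $\phi_\lambda\le2\Phi$, $|\Phi'|\le1$, and $\Phi'$ is $1/\lambda$-Lipschitz. Let $X_t$ be the sum of the terms that precede $x_t$ in its interval. Telescoping gives

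$$\sum_I\Phi\Big(\sum_{t\in I}x_t\Big)\le\sum_{i,t}\Phi'(X_t)x_t+\frac1{2\lambda}\sum_{i,t}x_t^2.$$

By (6) with $\theta=1/\lambda$, the first sum is at most $D(x)+V(x)/\lambda+\lambda\Lambda$. Bound the second by (7), and multiply by 2. ∎

We also need an identity for pair tests. For distributions $P,P'$, let $w=(P-P')/(P+P')$. Then $2Pw=(P-P')+(P+P')w^2$. With $h=h(P,P')$, it follows for every function $|g|\le1$ that

$$\big|2\mathbb E_P[wg]-(\mathbb E_Pg-\mathbb E_{P'}g)\big|\le h,\qquad \mathbb E_Pw=\frac h2,\qquad \mathbb E_Pw^2\le h. \tag{9}$$

### A.2 Proof of Lemma 3.1

**The fixed point.** Collecting the two kinds of test gives

$$\bar u(a)=u^\circ(a)+\eta\big(q(\nu)-q(a)\big),$$

where the function $u^\circ$, the number $\eta\ge0$ and the action distribution $\nu$ do not depend on $q$. By the variational characterization of projection, (2) is equivalent to

$$q(a)=\operatorname{clip}\frac{\gamma y+u^\circ(a)+\eta z}{\gamma+\eta},\qquad z=\sum_a\nu(a)q(a).$$

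The induced map on $z\in[-1,1]$ is a piecewise linear contraction, with factor at most $\eta/(\gamma+\eta)<1$. Its unique fixed point is found by sorting its at most $2|\mathcal A|$ breakpoints. The operation count follows.

Now fix a block $I$ of one demonstration. Number its steps $1,\dots,|I|$. Put $y_0=0$ and $\Delta_t=y_t-y_{t-1}$, and let $\gamma_t$ be the value of $\gamma$ used at step $t$. Write $\bar u_t$ for $\bar u(a_t)$.

**Part (a).** Projection is nonexpansive, so $\gamma_t|\Delta_t|\le|\bar u_t|$. Since $|\Delta_t|\le2$,

$$\gamma_{t+1}^2-\gamma_t^2=\gamma_t^2\big(\Delta_t^2/2+\Delta_t^4/16\big)\le\bar u_t^2.$$

Each test has $\sum u_t^2\le K^2+1$ over its active steps. Jensen's inequality gives $\sum_t\bar u_t^2\le K^2+1$, so $\gamma_{|I|+1}\le2K$. Using $\gamma_1=1/n$ and $\log(1+z)\ge2z/3$ on $[0,1]$, we obtain

$$\sum_t\Delta_t^2\le6\log(2Kn).$$

If $\kappa=1+\log n$, then $\log(2Kn)\le\log(2\cdot10^5)+2(\kappa-1)\le13\kappa$. If $\kappa=\tau$, use $\sum_t\Delta_t^2\le4\tau$ instead. In both cases the sum is at most $100\kappa=K/1000$.

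**Part (b).** For every $R\in[-1,1]$, the projection inequality gives

$$\begin{aligned}
\bar u_t(R-y_t)&\le\gamma_t\Delta_t(R-y_t)\\
&=\tfrac{\gamma_t}2\big[(R-y_{t-1})^2-(R-y_t)^2-\Delta_t^2\big]\\
&\le\tfrac12\big[\gamma_t(R-y_{t-1})^2-\gamma_{t+1}(R-y_t)^2\big].
\end{aligned}$$

The last step uses $(R-y_t)^2\le4$. Summing over $t$ with $R=R^i$ shows that the $p$-average of the gains $G^i$ is at most $1/(2n)$.

The quantity $Z_t$ grows by at most 3 per step, so $|G^i|\le K+3\le2K$. The weights therefore stay positive. Their total in block $b$ starts at $|\Pi_b|^2+|\Pi_b|\le|\Pi_b|^3$ and grows by a factor of at most $e^{1/(8K)}$ over the whole run.

Compare one test's weight with the total, using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. This gives

$$\sum_iG^i\le\frac1{4K}\sum_i(G^i)^2+12K\log|\Pi_b|+\frac12,$$

which implies (b). ∎

### A.3 Two Lemmas on the Critic

Fix $f$. The first lemma removes the deactivation rule from Lemma 3.1(b).

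**Lemma A.2.** *Fix one test for each block. Let $u$ be the resulting sequence of values at all steps, active or not. At cost 9,*

$$\sum_{i,t}u^i_t(R^i-y^i_t)\le48D(u)+\tfrac14V(u)+86K\Lambda.$$

*Proof.* Write $\phi=\phi_K$, and consider one block $I$ of one demonstration. Let $\zeta$ be the test's last active step, $G$ its gain, and $G'=\sum_{t\in I}u_t(R-y_t)$.

Since $|G|\le Z_\zeta\le2K$, we have $G^2/(4K)\le\phi(Z_\zeta)$. If $G'\ne G$, then $Z_\zeta>K$, and so

$$|G'-G|\le Z_{|I|}+Z_\zeta\le\phi(Z_{|I|})+K+Z_\zeta\le\phi(Z_{|I|})+2\phi(Z_\zeta).$$

Summing Lemma 3.1(b) over blocks therefore gives

$$\sum_{i,t}u^i_t(R^i-y^i_t)\le13K\log|\Pi|+\sum_{i,I}\big(3\phi(Z_\zeta)+\phi(Z_{|I|})\big). \tag{10}$$

Substitute $y_t=y_{t-1}+\Delta_t$ in the definition of $Z_t$. Cauchy–Schwarz and Lemma 3.1(a) give

$$Z_t\le\Big|\sum_{t'\le t}u_{t'}\Big|+\Big|\sum_{t'\le t}u_{t'}y_{t'-1}\Big|+\big(1+\sqrt{K/1000}\big)\Big(\sum_{t'\le t}u_{t'}^2\Big)^{1/2}.$$

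As $K\ge10^5$, we have $(1+\sqrt{K/1000})^2\le K/800$. By (8),

$$\phi(Z_t)\le3\phi\Big(\sum_{t'\le t}u_{t'}\Big)+3\phi\Big(\sum_{t'\le t}u_{t'}y_{t'-1}\Big)+\frac3{800}\sum_{t'\in I}u_{t'}^2.$$

Apply Lemma A.1 to four sequences: $u_t$ and $u_ty_{t-1}$, each with and without the factor $\mathbf 1\{t\le\zeta\}$. Each is $u_t$ times a number in $[-1,1]$ that is known before $a_t$. Their $D$ and $V$ are thus at most those of $u$. Also apply (7) to $u$. At total cost 9, the last sum in (10) is at most

$$24\Big(2D(u)+\frac{4V(u)}K+3K\Lambda\Big)+\frac{12}{800}\big(2V(u)+\Lambda\big).$$

The claim follows from $K\ge10^5$ and $\log|\Pi|\le\Lambda$. ∎

The second lemma shows that the critic is not much noisier than the true value function.

**Lemma A.3.** *With probability at least $1-12e^{-\Lambda}-2e^{-d}$,*

$$|\hat g_f(\pi_E)|\le12\sigma_f\sqrt{d/n}+TK\Lambda/n.$$

*Proof.* In each block take the expert's variance test, $u_t=\frac12(q_t(\pi_E)-y_t)$. Put $v_t=\mathbb E_tu_t^2$, $V=V(u)$ and $U^i=\sum_{t=1}^Tu^i_t$. We first bound $V$.

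We have $\mathbb E_tu_t=0$ and $\mathbb E_t[u_ty_t]=-2v_t$. By (6) with $\theta=1/4$, we get $\sum_{i,t}u_ty_t\le-\frac74V+4\Lambda$. Combining this with Lemma A.2 gives, at cost 10,

$$\tfrac32V\le-\sum_iR^iU^i+87K\Lambda. \tag{11}$$

**The correlation with the return.** Since $R$ is not known at step $t$, inequality (6) does not apply to the right side. Within one demonstration, define

$$Q_t(a)=\mathbb E_t[R\mid a_t=a],\qquad \bar Q_t=\mathbb E_tR,\qquad \beta_t=\operatorname{Var}_{a\sim\pi_E(s_t)}Q_t(a).$$

Take $\theta=1/12$ and $z\in\{-1,1\}$. The bound $e^x\le1+x+x^2$ and Cauchy–Schwarz give

$$\begin{aligned}
\mathbb E_t\big[(1+zQ_t(a_t)/2)e^{-\theta zu_t}\big]
&\le1+z\bar Q_t/2+\tfrac\theta2\sqrt{v_t\beta_t}+\tfrac32\theta^2v_t\\
&\le(1+z\bar Q_t/2)\,e^{\theta(v_t/2+\beta_t)}.
\end{aligned}$$

The second line uses $1+z\bar Q_t/2\ge1/2$ and $\sqrt{v_t\beta_t}\le v_t/4+\beta_t$.

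The conditional mean of $\bar Q_{t+1}$ given the data through $a_t$ is $Q_t(a_t)$, and $Q_T(a_T)=R$. Iterating, conditionally on the earlier demonstrations, we obtain

$$\mathbb E\Big[\frac{1+zR/2}{2}\exp\Big(-\theta zU-\theta\sum_t(v_t/2+\beta_t)\Big)\Big]\le\frac{1+z\,\mathbb ER/2}{2}.$$

The weights $(1+zR/2)/2$ form a distribution on $z$ with mean $R/2$. Summing over $z$ and applying Jensen's inequality gives

$$\mathbb E\exp\Big(-\theta RU/2-\theta\sum_t(v_t/2+\beta_t)\Big)\le1.$$

Multiply over demonstrations and apply Markov's inequality. At cost 1,

$$-\sum_iR^iU^i\le V+2\sum_{i,t}\beta^i_t+24\Lambda. \tag{12}$$

**The true variances.** We use the energy argument of Garsia (1973). Let $S_t=\sum_{t'\ge t}\beta_{t'}$ within one demonstration. Orthogonality of martingale increments gives $\mathbb E_tS_t\le\mathbb E_tR^2\le1$. For integers $l\ge1$,

$$S_t^l\le l\sum_{t'\ge t}\beta_{t'}S_{t'}^{l-1}.$$

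Induction on $l$ gives $\mathbb E_tS_t^l\le l!\,\mathbb E_tS_t$. Hence $\mathbb Ee^{S_1/2}\le1+\mathbb ES_1=1+\sigma_f^2/T^2$. The demonstrations are independent, so at cost 1,

$$\sum_{i,t}\beta^i_t\le2n\sigma_f^2/T^2+2\Lambda.$$

Together with (11) and (12), this proves $V\le\bar V:=8n\sigma_f^2/T^2+175K\Lambda$ at cost 12.

**Conclusion.** Apply (6) to $u$ and $-u$, with $d$ in place of $\Lambda$ and with the deterministic value $\theta=\sqrt{d/\bar V}\le1$. This gives $|\sum_{i,t}u_t|\le2\sqrt{\bar Vd}$. Since $\hat g_f(\pi_E)=-\frac{2T}n\sum_{i,t}u_t$, the claim follows from $d\le\Lambda$ and $4\sqrt{175K}\le K$. ∎

### A.4 Proof of Theorem 3.2

For $\pi\in\Pi$, put

$$H=\sum_{i,t}h\big(\pi_E(\cdot|s^i_t),\pi(\cdot|s^i_t)\big),\qquad \bar H=n\,h(P^{\pi_E},P^\pi).$$

**Likelihood bounds.** This step is the standard maximum likelihood argument (Zhang, 2006). For any $P,P'$, we have $\mathbb E_P\sqrt{P'/P}\le e^{-h(P,P')/4}$. Apply this once step by step and once trajectory by trajectory, noting that the dynamics cancel in the likelihood ratio. For both $X=H$ and $X=\bar H$, we get

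$$\mathbb E\exp\big(X/4-(\mathcal L(\pi)-\mathcal L(\pi_E))/2\big)\le1.$$

So, with probability at least $1-\delta/2$, every $\pi\in\Pi$ satisfies

$$\max\{H,\bar H\}\le2\big(\mathcal L(\pi)-\mathcal L(\pi_E)\big)+4\Lambda_0\le2\ell(\pi)+4\Lambda_0. \tag{13}$$

This proves (4). Taking $\pi$ to minimize $\mathcal L$ in the first inequality proves $\ell(\pi_E)\le2\Lambda_0$.

**From values to forecasts.** Fix $\pi$ and $f$. Let $w^i_t$ be the values of the pair tests $(\pi_E,\pi)$, and put $U^i=\sum_{t=1}^Tw^i_t$. By (9), $D(w)=H/2$ and $V(w)\le H$. Let $W^i$ be the value of $(P^{\pi_E}-P^\pi)/(P^{\pi_E}+P^\pi)$ at demonstration $i$. We make four comparisons.

*First*, apply (9) to the trajectory laws. Then apply (6), with $\theta=1$, to the independent variables $\pm R^iW^i$. At cost 2,

$$\Big|\frac nT\big(J(\pi_E,f)-J(\pi,f)\big)-2\sum_iR^iW^i\Big|\le3\bar H+2\Lambda. \tag{14}$$

*Second*, every demonstration satisfies

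$$|W-U|\le8\sum_tw_t^2+\phi_1(U).$$

If some $|w_t|>1/2$, this follows from $|W-U|\le1+|U|\le2+\phi_1(U)$. Otherwise, the identity $P^\pi/P^{\pi_E}=\prod_t\frac{1-w_t}{1+w_t}$ gives $W=\tanh(\sum_t\operatorname{artanh}w_t)$. We then use that $\tanh$ is 1-Lipschitz, that $|\operatorname{artanh}w_t-w_t|\le w_t^2$, and that $|\tanh U-U|\le\phi_1(U)$.

Now apply (7), and Lemma A.1 with $\lambda=1$ and whole demonstrations as intervals. At cost 3,

$$\Big|\sum_iR^iW^i-\sum_iR^iU^i\Big|\le21H+11\Lambda. \tag{15}$$

*Third*, apply Lemma A.2 to the pair tests $(\pi_E,\pi)$ and $(\pi,\pi_E)$, whose values are $w$ and $-w$. At cost 18,

$$\Big|\sum_iR^iU^i-\sum_{i,t}w^i_ty^i_t\Big|\le25H+86K\Lambda. \tag{16}$$

*Fourth*, the vector $q_t$ is known before $a_t$. Apply (9) at each step with $g=q_t$, and apply (6) with $\theta=1$ to $\pm w_ty_t$. At cost 2,

$$\Big|2\sum_{i,t}w^i_ty^i_t-\sum_{i,t}\big(q^i_t(\pi_E)-q^i_t(\pi)\big)\Big|\le3H+2\Lambda. \tag{17}$$

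The second sum in (17) equals $\frac nT(\hat g_f(\pi)-\hat g_f(\pi_E))$. Chaining (14)–(17) gives, at cost 25,

$$\big|J(\pi_E,f)-J(\pi,f)-\hat g_f(\pi)\big|\le|\hat g_f(\pi_E)|+\frac Tn\big(3\bar H+95H+173K\Lambda\big).$$

Lemma A.3 and (13) now yield (3). By a union bound over $\pi$ and $f$, the total failure probability is at most

$$\delta/2+25|\Pi||\mathcal F|e^{-\Lambda}+|\mathcal F|\big(12e^{-\Lambda}+2e^{-d}\big)<\delta.\qquad∎$$

### A.5 Proof of Theorem 3.3

Work on the event of Theorem 3.2, and put

$$\eta=12\sigma\sqrt{d/n}+CT(2\Lambda_0+\kappa\Lambda)/n.$$

The point mass at $\pi_E$ is feasible in (5). By (3), its objective value is at most $\eta$. The solution $\rho$ therefore satisfies $|\mathbb E_\rho\hat g_f|\le\eta$ for every $f$.

We have $J(\hat\pi,f)=\mathbb E_\rho J(\pi,f)$ and $\mathbb E_\rho\ell\le2\Lambda_0$. Averaging (3) over $\rho$ gives $\mathrm{Gap}(\hat\pi)\le2\eta$, which is the first claim.

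Averaging (4) and using the convexity of $h$ gives $h(P^{\pi_E},P^{\hat\pi})\le8\Lambda_0/n$. Finally, Cauchy–Schwarz gives $\|P-P'\|_1\le\sqrt{2h(P,P')}$, so $\mathrm{Gap}(\hat\pi)\le4T\sqrt{\Lambda_0/n}$. ∎

### A.6 The Voting MDP

Both lower bounds use the following construction. Fix an odd $L\le T/2$, a finite set $\mathcal X$, and $\alpha>0$ with $L\alpha^2\le1/4$. At each step $t\le L$, a fresh uniform context $x_t\in\mathcal X$ appears and the learner plays $a_t\in\{-1,1\}$. The state records all contexts and actions so far, and is frozen after step $L$.

For a sequence $\psi$ of functions $\psi_t:\mathcal X\to\{-1,1\}$, define a policy and a reward.

- The policy $\pi_\psi$ plays $a_t$ with mean $\alpha\psi_t(x_t)$ for $t\le L$, and uniformly afterwards.
- The reward $r_\psi$ is zero through step $L$. At each later step it equals the majority of the signs $a_t\psi_t(x_t)$, $t\le L$.

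The dynamics do not depend on $\psi$.

Let $M(\mu)$ be the expected majority of $L$ independent signs with means $\mu_t\in[-\alpha,\alpha]$. Then $M(0)=0$, and $\partial M/\partial\mu_t$ is the probability that the other signs tie. For unbiased signs this probability is at least $1/\sqrt{2L}$.

Each coordinate of a uniformly random tie is unbiased. Applying Jensen's inequality to the likelihood ratio, averaged over ties, therefore gives

$$\frac{\partial M}{\partial\mu_t}\ge\frac1{\sqrt{2L}}\prod_{t'\ne t}(1-\mu_{t'}^2)^{1/2}\ge\frac1{2\sqrt L}. \tag{18}$$

### A.7 Proof of Theorem 3.4

Let $L$ be the largest odd integer at most $T/2$, so $L\ge T/6$. Take $\mathcal X=\{0,1\}^k$ and $\alpha^2=\frac14\min\{k/n,1/L\}$. Let $\Pi_0$ consist of the rules given by the $2^k$ parity functions $\chi$. Draw the $\psi_t$ independently and uniformly among the parities, and set $\pi_E=\pi_\psi$ and $r=r_\psi$. By (18), the expert's expected majority is at least $\alpha\sqrt L/2$.

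Given the demonstrations, the $\psi_t$ remain independent. Let $p_t$ be the posterior of $\psi_t$, and put $\bar\psi_t=\sum_\chi p_t(\chi)\chi$. Let $\lambda_\chi$ be the likelihood ratio of the step-$t$ data under $\chi$, relative to uniform actions. Write $\mathbb E_0$ for expectation under uniform actions, so that $\mathbb E_0\lambda_\chi^2=(1+\alpha^2)^n$. For a fresh uniform $x$, Parseval's identity gives

$$\mathbb E\,\bar\psi_t(x)^2=\mathbb E\sum_\chi p_t(\chi)^2=2^{-k}\,\mathbb E_0\frac{\sum_\chi\lambda_\chi^2}{\sum_\chi\lambda_\chi}\le2^{-k}\Big(\sum_\chi\mathbb E_0\lambda_\chi^2\Big)^{1/2}\le2^{-k/2}e^{k/8}\le e^{-k/5}.$$

Let $Y$ be the expected majority of the learner's output, given that output and $\psi$. Then $\mathbb EY^2$ is the expected product of the majorities in two independent rollouts.

Condition on the demonstrations, the learner's randomness and both rollouts, whose contexts we call $x_t$ and $x'_t$. The learner is reward-oblivious, so the posterior of $\psi$ is still $\prod_tp_t$. The three nonconstant Fourier coefficients of the law of $(\psi_t(x_t),\psi_t(x'_t))$ are

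$$\bar\psi_t(x_t),\qquad\bar\psi_t(x'_t),\qquad\bar\psi_t(x_t\oplus x'_t).$$

The $L_1$ distance of this law from uniform is at most the sum of their absolute values. If all $L$ pairs were uniform, the product of the two majorities would have mean zero. Hence $\mathbb EY^2\le3Le^{-k/10}$.

Since $\alpha^2\ge1/(4nT)$, Markov's inequality gives

$$\Pr\big(|Y|\ge\alpha\sqrt L/4\big)\le192\,nT\,e^{-k/10}\le1/2.$$

With probability at least $1/2$, the learner thus loses at least $(T-L)\alpha\sqrt L/4\ge cT\min\{1,\sqrt{Tk/n}\}$. The same holds for some fixed $\psi$. ∎

### A.8 Proof of Theorem 4.1

We prove a lower bound for each of the two terms and use whichever instance gives the larger one. In both parts we use that a $[0,1]$-valued variable with mean at least $1/4$ is at least $1/8$ with probability at least $1/8$.

**The square-root term.** We use Assouad's method in the voting MDP. Take $|\mathcal X|=k'=\min\{k,j\}$, and let $L$ be the largest odd integer at most $\min\{T/2,j/k'\}$. Then

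$$\min\{j,Tk\}/6\le k'L\le j.$$

Put $\alpha^2=\frac1{16}\min\{k'/n,1/L\}$. Allow all sign functions $\psi_t$, and let $\mathcal F=\{\pm r_\psi\}_\psi$. The classes have the required sizes. Queries reveal nothing about $\psi$.

Let $\operatorname{dist}(\psi,\psi')$ be the fraction of pairs $(t,x)$ on which $\psi$ and $\psi'$ differ. By (18),

$$J(\pi_\psi,r_\psi)-J(\pi_{\psi'},r_\psi)\ge\tfrac12T\alpha\sqrt L\,\operatorname{dist}(\psi,\psi').$$

Draw $\psi$ uniformly and set $\pi_E=\pi_\psi$. Let $\hat\psi$ minimize $\max_f|J(\pi_{\psi'},f)-J(\hat\pi,f)|$ over $\psi'$. The triangle inequality gives

$$\mathrm{Gap}(\hat\pi)\ge\tfrac14T\alpha\sqrt L\,\operatorname{dist}(\psi,\hat\psi).$$

Flipping one entry of $\psi$ changes the law of the data by KL divergence $\frac n{k'}\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac3{16}$. By Pinsker's inequality, the total variation distance is below $1/2$. Each entry of $\hat\psi$ is therefore wrong with probability at least $1/4$. With probability at least $1/8$,

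$$\mathrm{Gap}(\hat\pi)\ge T\alpha\sqrt L/32\ge cT\min\big\{1,\sqrt{\min\{j,Tk\}/n}\big\}.$$

**The $1/n$ term.** We combine the rare-state construction of Rajaraman et al. (2020) with combination locks. Put $L=\lceil\log_2(2m+2)\rceil$, and place $\lfloor T/(2L)\rfloor$ disjoint windows of length $L$ in the first half of the horizon. A *lock* is a pair consisting of a window and a lane in $[k]$. There are $N\ge Tk/(4L)$ locks. Each has an independent uniform key in $\{0,1\}^L$.

The initial state selects each lock with probability $p=\min\{1/N,1/(2n)\}$. With the remaining probability it is an absorbing state of reward zero. In a lock, the state displays the lock, the time, and the actions taken so far inside its window. Earlier actions have no effect.

At the end of the window, the process enters an absorbing state of reward 1 if the actions spell the key. Otherwise it enters the absorbing state of reward zero. All other rewards are zero. This reward $r$ does not depend on the keys, and we take $\mathcal F=\{\pm r\}$.

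A member of $\Pi_0$ assigns a bit to each lane. It plays the current lane's bit inside the current lock's window, and plays 0 everywhere else. Thus $|\Pi_0|=2^k$, and some $\pi_E\in\Pi_0^T$ opens every lock. A demonstration reveals only the key of the lock it visits.

Fix a lock. With probability $(1-p)^n\ge1/2$, no demonstration visits it. Condition on this event and on all other keys. Each query can then test at most one guess of this key, and a rollout of $\hat\pi$ makes one more guess. The lock is therefore opened with probability at most $(m+1)2^{-L}\le1/2$.

Let $Y$ be the failure probability of $\hat\pi$, averaged over the locks. We have shown that $\mathbb EY\ge1/4$. Each failure loses at least $T/2$, so $\mathrm{Gap}(\hat\pi)\ge NpTY/2$. With probability at least $1/8$,

$$\mathrm{Gap}(\hat\pi)\ge\frac T{16}\min\Big\{1,\frac N{2n}\Big\}\ge cT\min\Big\{1,\frac{Tk}{n\log_2(2m+2)}\Big\}.$$

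In both parts the probability bound holds on average over a random instance, so it holds for some fixed instance. ∎
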